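# Thom's gradient conjecture for the projected gradient method in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the direction from which descent methods approach their limit in vector optimization problems with a real analytic, possibly nonconvex, objective and a polyhedral ordering cone. For the steepest descent flow on a closed, convex and subanalytic feasible set, we prove that every trajectory with a cluster point converges and that its secants have finite length on the unit sphere, and hence a limit. This extends to vector optimization the theorem of Kurdyka, Mostowski and Parusiński on Thom's gradient conjecture. We prove the same for the iterates of the projected gradient method of Graña Drummond and Iusem on a polyhedron, with exact directions, Armijo parameter at most 1/2 and a step parameter below a sharp curvature bound. Here we also assume a condition on the multipliers at the cluster point, which is automatic for unconstrained problems and for unique multipliers. Under these hypotheses, either the convergence is linear with an exact limiting ratio, or the error is asymptotic to a fixed vector times a rational power of the iteration count. Examples show that secants can rotate forever with approximate directions, or with a nonpolyhedral cone.

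**Key words:** vector optimization, projected gradient method, gradient conjecture, limits of secants, subanalytic sets.

## 1 Introduction

### 1.1 The problem

Let $K\subset\mathbb R^m$ be a pointed polyhedral cone with nonempty interior, and write $z\preceq z'$ when $z'-z\in K$. Given a closed convex set $C\subset\mathbb R^n$ and a real analytic map $f:\mathbb R^n\to\mathbb R^m$, we deal with the problem

$$\min\nolimits_K f(x)\quad\text{s.t. } x\in C. \tag{1}$$

No convexity is required of $f$.

Fix a finite set $\{y_i:i\in I\}$ of unit generators of the dual cone $K^*$, and put $f_i=\langle y_i,f\rangle$. Then $f(x)\preceq f(x')$ means that $f_i(x)\le f_i(x')$ for all $i$. In the multiobjective case $K=\mathbb R^m_+$, one can take for the $f_i$'s the components of $f$.

A point $\bar x\in C$ is *stationary* if no $x\in C$ satisfies $\langle\nabla f_i(\bar x),x-\bar x\rangle<0$ for all $i$. By separation, this happens exactly when the set of *multipliers*

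$$\Lambda(\bar x)=\Big\{\lambda\in\mathbb R^I_+:\ \sum_i\lambda_i=1,\ \ \Big\langle\sum_i\lambda_i\nabla f_i(\bar x),x-\bar x\Big\rangle\ge0\ \ \forall x\in C\Big\}$$

is nonempty.

The *secants* of a sequence or curve converging to $\bar x$ are the unit vectors $(x-\bar x)/\|x-\bar x\|$, where $x\neq \bar x$ runs over its points. We ask whether the secants produced by the basic descent methods for (1) converge.

### 1.2 The scalar-valued case

Łojasiewicz [13] proved that bounded solutions of $\dot x=-\nabla f(x)$ converge when $f:\mathbb R^n\to\mathbb R$ is analytic. The argument was extended to o-minimal structures in [11] and to descent algorithms in [1]. Thom conjectured that the secants converge too. Kurdyka, Mostowski and Parusiński [12] proved this, in the stronger form that the secants have finite length. Smoothness and convexity cannot replace analyticity [4], and neither can the Łojasiewicz inequality [5].

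Recent preprints treat secants at infinity [6], the stronger non-oscillation conjecture [17], [18], and directional convergence of the gradient method at generic minimizers [3]. All these works concern a single real-valued function.

### 1.3 Descent methods for vector-valued problems

Steepest descent was developed for multiobjective problems in [7], and for general cones in [10]. The *projected gradient method* of Graña Drummond and Iusem [9] handles constraints. It takes $x^0\in C$, $\beta>0$ and $\sigma\in(0,1)$, and sets

$$v(x)=\operatorname{argmin}_{v\in C-x}\Big\{\frac{\|v\|^2}2+\beta\max_i\langle\nabla f_i(x),v\rangle\Big\},\qquad x^{k+1}=x^k+\gamma_kv(x^k). \tag{2}$$

Here $\gamma_k$ is the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that

$$f_i(x^k+\gamma v(x^k))\le f_i(x^k)+\sigma\gamma\langle\nabla f_i(x^k),v(x^k)\rangle\quad\forall i\in I. \tag{3}$$

The method stops if it meets a stationary point. Its continuous counterpart (see e.g. [2]) is the *steepest descent flow*

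$$\dot x=-p(x),\qquad p(x)=\text{the element of least norm of }\operatorname{conv}\{\nabla f_i(x):i\in I\}+N_C(x), \tag{4}$$

where $N_C$ is the normal cone. A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to C$ satisfying (4) almost everywhere. We will not need uniqueness of trajectories.

Cluster points of (2)–(3) are stationary ([9], Theorem 1). Convergence of the whole sequence for convex objectives is studied in [9] and [8]. For nonconvex objectives, linear convergence of descent methods is obtained in [16] under an assumed inequality of Kurdyka–Łojasiewicz type. We know of no earlier result on secants for general analytic vector-valued objectives.

### 1.4 Convergence of secants for vector-valued problems

We prove the gradient conjecture for (4), with finite length of the secants, whenever $C$ is subanalytic (Theorem 1). No nondegeneracy is assumed at the limit. The case $m=1$, $C=\mathbb R^n$ is the Euclidean theorem of [12].

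We prove the same statement for the method (2)–(3) (Theorem 2), under two hypotheses at a cluster point $\bar x$:

**(H1)** $\sigma\le1/2$, and $\beta\|\nabla^2f_i(\bar x)\|<1$ for all $i$.

**(H2)** $C$ is a polyhedron, and the face
$$C_0=\Big\{x\in C:\Big\langle\sum_i\lambda_i\nabla f_i(\bar x),x-\bar x\Big\rangle=0\Big\}$$
is the same for all $\lambda\in\Lambda(\bar x)$.

The face condition holds if $\bar x$ is in the relative interior of $C$, and thus in every unconstrained problem. It also holds if the multiplier is unique, with or without strict complementarity. Under (H1)–(H2) we also determine the exact asymptotic behavior of $\|x^k-\bar x\|$ (Theorem 3).

The obstacle is that (2) and (4) do not follow the gradient of a fixed function. The weights of the objectives change from point to point, and the direction need not be Lipschitz continuous, even for polynomial objectives [15]. We thus lose the identity $(f\circ x)'=\langle\nabla f,x'\rangle$, which the scalar theory applies to auxiliary curves.

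Our main observation is that half of this identity survives. Let $g=\min_i(f_i-f_i(\bar x))$, and consider a subanalytic arc issuing from $\bar x$ on which $g>0$. The functions $f_i-f_i(\bar x)-g$ are nonnegative and vanish at $\bar x$, so they are nondecreasing on an initial piece of the arc. Hence *every* convex combination of the derivatives of the $f_i$'s is at least the derivative of $g$. We show that this one-sided inequality is enough.

From [12] we take the ideas of a finite set of characteristic exponents and of a control function of the form $g/r^q+r^\varepsilon$, where $r=\|x-\bar x\|$. Minimizing a slope over level sets is a device from [11], and the passage from gradient inequalities to length bounds is that of [13] and [1]. The theorem of [12] itself is not used.

## 2 The methods near a cluster point

### 2.1 A common description

We treat two cases together, and speak of the *orbit* in both.

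**Case T.** $C$ is subanalytic, and $x(\cdot)$ is a nonconstant trajectory with a cluster point $\bar x$ as $t\to\infty$.

**Case S.** $\{x^k\}$ is an infinite sequence generated by (2)–(3), with a cluster point $\bar x$ at which (H1)–(H2) hold.

We normalize $\bar x=0$ and $f(0)=0$, and write $r=\|x\|$, $e=x/r$. In Case S we replace $f$ by $\beta f$, so that $\beta=1$, and we fix $L\in(0,1)$ with $\|\nabla^2f_i\|\le L$ near $0$. In Case T the value of $L\in(0,1)$ is immaterial. The letters $c,M$ denote positive constants that may change from line to line. The radius $r_0\in(0,1)$ will be reduced finitely many times.

In Case T, the least norm property gives $\langle\nabla f_i,p\rangle\ge\|p\|^2$, whence $f_i(x(t))\ge\int_t^\infty\|\dot x\|^2$. Thus the trajectory stays at $0$ if it ever gets there. Let $T\in(0,\infty]$ be the arrival time. The orbit is $\{x(t):0\le t<T\}$, and all the $f_i$'s are positive on it. They are positive on the orbit in Case S too, because $f_i(x^k)$ decreases strictly to $0$.

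We now define a set $D\subset C$, finitely many convex combinations $F_j$ of the $f_i$'s, and finitely many linear forms $\ell_h$, nonnegative on $C$.

- In Case T, $D=C$, the $F_j$'s are the $f_i$'s, and there are no $\ell_h$'s.
- In Case S, $D=C_0$, and the inequalities $\ell_h\ge0$ describe $C$ near $0$. The set $\Lambda(0)$ is a polytope, nonempty by [9], and the $F_j$'s are the functions $\sum_i\lambda_if_i$ with $\lambda$ a vertex of it. We put $p(x)=-v(x)$.

**Proposition 1.** *For $x\in D$ with $r<r_0$ there exist nonnegative vectors $\alpha,\lambda,\mu$ and $z\in N_C(x)$ such that*

$$p=\sum_j\alpha_j\nabla F_j(x)+\sum_i\lambda_i\nabla f_i(x)-\sum_h\mu_h\nabla\ell_h+z,\qquad\sum_j\alpha_j\ge1-Mr,\qquad\|\mu\|\le Mr, \tag{5}$$

$$\min_i\langle\nabla f_i(x),p\rangle\ge\|p\|^2+\xi,\qquad\text{where }\ \xi=\sum_h\mu_h\ell_h(x)\ge 0. \tag{6}$$

*In Case T, $\xi=0$. In Case S, (6) is an equality, so that $\xi$ depends only on $x$, and $\|p\|\le Lr$. Moreover, in Case S, $v(x)\to0$ as $x\to0$ in $C$, and for all $x\in C$ near $0$ the rule (3) accepts $\gamma=1$ and $x+v(x)\in C_0$.*

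*Proof.* Case T follows from (4), with $\lambda=0$.

In Case S, take $x\in C$ near $0$ and let $v=v(x)$. Comparing $v$ with $tv$, $t\in[0,1]$, in (2) gives $\langle\nabla f_i(x),v\rangle\le-\|v\|^2$ for all $i$. Since $\langle\nabla F_j(0),x+v\rangle\ge0$,

$$\|v\|^2\le-\langle\nabla F_j(x),v\rangle\le\langle\nabla F_j(0),x\rangle+Lr\|v\|.$$

So $v\to0$ as $x\to0$, and $\|v\|\le Lr$ if $x\in C_0$. Also,

$$f_i(x+v)\le f_i(x)+\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2\le f_i(x)+\tfrac12\langle\nabla f_i(x),v\rangle, \tag{7}$$

so the unit step is accepted.

The optimality conditions for (2) read
$$p=\sum_i\hat\lambda_i\nabla f_i(x)-\sum_h\hat\mu_h\nabla\ell_h.$$
Here $\hat\lambda$ is a probability vector supported on the indices attaining the maximum in (2), $\hat\mu\ge0$, and $\hat\mu_h\ell_h(x+v)=0$. Multiplying by $p$ we get

$$\min_i\langle\nabla f_i(x),p\rangle=\|p\|^2+\sum_h\hat\mu_h\ell_h(x). \tag{8}$$

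Define the linear map $B(\lambda,\mu)=\sum_i\lambda_i\nabla f_i(0)-\sum_h\mu_h\nabla\ell_h$, and let $b=B(\hat\lambda,\hat\mu)$. Then $\|b\|\le\|p\|+Lr$. Each point of the polyhedron $\{w\ge0:Bw=b\}$ is the sum of a recession vector and a convex combination of vertices. The vertices are basic solutions, so their norms are at most $M\|b\|$. Thus

$$(\hat\lambda,\hat\mu)=(\lambda^0,\mu^0)+(\lambda,\mu),\qquad B(\lambda^0,\mu^0)=0,\qquad\|(\lambda,\mu)\|\le M\|b\|,$$

with both summands nonnegative. For $x$ near $0$ we have $\sum_i\lambda_i^0\ge1-M\|b\|>0$, and $\lambda^0$ is a positive multiple of an element of $\Lambda(0)$. By (H2),

$$C_0=\Big\{x'\in C:\sum_h\mu_h^0\ell_h(x')=0\Big\}.$$

Since $0\le\mu^0\le\hat\mu$, this set contains $x+v$.

If it contains $x$ as well, then $z=-\sum_h\mu_h^0\nabla\ell_h$ belongs to $N_C(x)$, we have $\|b\|\le2Lr$, and (8) is (6) with equality. Writing $\lambda^0$ as a nonnegative combination of the vertices of $\Lambda(0)$ gives (5). □

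From now on we work with

$$g=\min_jF_j,\qquad\Omega=\{x\in D:\ 0<r<r_0,\ f_i(x)>0\ \ \forall i\}.$$

On $\Omega$ we have $0<g\le Mr$, and we may assume $g<1$. In Case S the vectors $\nabla F_j(0)$ are orthogonal to $C_0$, so that $g\le Lr^2/2$. Define on $\Omega$

$$\delta=\frac{\|p\|}r,\qquad\omega=1-\frac{\langle p,e\rangle}{\|p\|},\qquad\zeta=\frac{\xi}{\delta g},\qquad s=\|p\|+\frac{L\xi}{\|p\|},\qquad E=\frac{rs}g=\frac{r\|p\|}g+L\zeta. \tag{9}$$

If $p=0$, then $\xi=0$, and we give all these quantities the value $0$.

Thus $\delta$ is the relative size of the direction, and $\omega\in[0,2]$ measures its deviation from the radial one. The component $p^\perp$ of $p$ orthogonal to $e$ satisfies

$$\|p^\perp\|^2=\omega(2-\omega)\|p\|^2\le2\omega\|p\|^2. \tag{10}$$

The function $E$ acts as a local degree of homogeneity of $g$.

### 2.2 Preliminaries

We call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets, the compact subanalytic sets and the restrictions of analytic functions to compact balls. It is stable under first order definitions, in particular under taking infima and limits. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Hence $\Omega$, $g$, $p$, $\xi$ and the functions in (9) are definable.

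We use three standard facts (see [19], and [14] for the third).

**(D1)** A definable function $\varphi:(0,t_0)\to\mathbb R$ is $C^1$ and monotone for small $t$. Either it vanishes for small $t$, or $\varphi(t)/t^b$ has a finite nonzero limit as $t\to0$, for some $b\in\mathbb Q$. We call $b$ the *order* of $\varphi$, and we have $t\varphi'(t)/\varphi(t)\to b$.

**(D2)** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.

**(D3)** In a definable family of functions of $t$, only finitely many orders occur.

By (D1), a bounded definable curve $x(t)$ has a limit as $t\to0$, and $tx'(t)=O(t^\kappa)$ for some $\kappa>0$. We write $\varphi\asymp\psi$ when $\varphi/\psi$ lies between two positive constants.

**Proposition 2.** *Let $W:(0,1)^2\to[0,\infty)$ be definable. There exist $N\in\mathbb N$ and $\eta>0$ such that, on $\{0<w<\eta,\ 0<t<w^N\}$, either $W=0$ identically or $W(t,w)\asymp t^bw^{b'}$ for some $b,b'\in\mathbb Q$.*

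*Proof.* By (D3), finitely many definable sets partition the values of $w$ according to the order of $W(\cdot,w)$, or to its vanishing near $0$. One of them contains an interval $(0,\eta)$.

Suppose that the order is $b$ on this interval. The function $A(w)=\lim_{t\to0}W(t,w)/t^b$ is definable and positive, so $A(w)\asymp w^{b'}$ for small $w$. Let $t_0(w)$ be the largest $t_0\le1$ such that $W(t,w)/(A(w)t^b)\in[\frac12,2]$ for $0<t<t_0$. It is definable and positive, so $t_0(w)\ge w^N$ for some $N$ and all small $w$. The vanishing case is treated in the same way. □

An *arc* is a definable map $x:(0,t_0)\to\Omega$. We call it *increasing* if all the functions $f_i$ and $F_j-g$ are nondecreasing along it for small $t$, and *radial* if $\|x(t)\|=t$. Radial arcs are increasing by (D1), since these functions are nonnegative and tend to $0$. Primes denote derivatives along the arc.

**Proposition 3.** *The following hold for small values of the parameter, with constants $A,\kappa_0>0$ depending on the arc.*

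*i) Along an increasing arc,*
$$\langle p,x'\rangle+A\xi/t\ge(1-Mr)g'.$$

*ii) Along a radial arc,*
$$\frac{r\|p\|}g\big(1+r^{\kappa_0}\sqrt\omega\big)+A\frac\xi g\ge(1-Mr)\frac{rg'}g.$$

*iii) Along a radial arc on which $g$ has order $d$, we have $\liminf_{r\to0}E\ge d$.*

*Proof.* i) Since the arc lies in $C$ and $z\in N_C(x(t))$, we have $\langle z,x'(t)\rangle=0$. For small $t$, $g$ coincides with one of the $F_j$'s, so $F_j'\ge g'\ge0$ for all $j$. Also $f_i'\ge0$. By (5),

$$\langle p,x'\rangle+\sum_h\mu_h\ell_h(x')\ge(1-Mr)g'. \tag{11}$$

Applying (D1) to $\ell_h(x(t))\ge0$ gives $\ell_h(x')\le A\ell_h(x)/t$, and (i) follows.

ii) We have $x'=e+re'$, with $e'\perp e$ and $\sqrt2\|re'\|\le r^{\kappa_0}$ for some $\kappa_0>0$. Combine (i) with (10).

iii) Recall that $rg'/g\to d$ and $\xi/g=\delta\zeta$. If $\xi$ vanishes along the arc, or if $\delta\to0$, the claim follows from (ii).

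Otherwise we are in Case S, $\delta$ has a positive limit, and $d\ge2$. If $d>2$, then $E\ge\delta r^2/g\to\infty$. If $d=2$, we use $rx'=x+o(r)$ and $\|\mu\|\le Mr$ to get $r\sum_h\mu_h\ell_h(x')=\xi+o(g)$. Then (11) yields

$$\liminf_{r\to0}\frac{r\|p\|+\xi}{g}\ge2.$$

This quotient is at most $E$, because $\delta\le L$. □

By (iii) and (D2), $\liminf E\ge1$ as $x\to0$ in $\Omega$, and $\liminf E\ge2$ in Case S. We reduce $r_0$ so that $E\ge1/2$ on $\Omega$. In particular $p\ne0$ on $\Omega$.

### 2.3 Convergence of the orbit

Radial arcs do not control the points where $g$ is smaller than every power of $r$. For those we use increasing arcs that end away from $0$.

**Proposition 4.** *There exists $\theta\in(0,1)$ such that $s\ge c\,g^{1-\theta}$ on $\Omega$, if $r_0$ is small enough.*

*Proof.* Let
$$W(t,r)=\min\big\{1,\ \inf\{s(x):x\in\Omega,\ g(x)=t,\ \|x\|=r\}\big\},$$
with $\inf\emptyset=\infty$. We claim that Proposition 2 gives $W\asymp t^br^{b'}$ with $b<1$.

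Suppose not. Then there is an integer $N_1$ such that $W(t,r)<tr^{-N_1}<1$ on a region $\{r<\eta,\ t<r^N\}$. By (D2) there is a definable map $X(t,r)\in\Omega$ on this region with

$$g(X)=t,\qquad\|X\|=r,\qquad s(X)<tr^{-N_1}.$$

Let $\varphi$ be any of the functions $f_i$ or $F_j-g$, and put $\varphi_0(r)=\lim_{t\to0}\varphi(X(t,r))$. Since $0\le\varphi_0(r)\le Mr$, for small $r$ either $\varphi_0$ vanishes identically or $\varphi_0'>0$.

Apply Proposition 2 to $|\varphi(X)-\varphi_0|$, extended by zero. This function tends to $0$ with $t$. Hence it is $O(t^{2\kappa})$ for some rational $\kappa>0$, locally uniformly in small $r>0$. One $\kappa$ serves for all the $\varphi$'s.

Fix a small $r_1>0$ and consider the arc $x(t)=X(t,r_1+t^\kappa)$. Then $\varphi(x(t))\to\varphi_0(r_1)$. Moreover $\varphi(x(t))\ge\varphi_0(r_1)$ for small $t$. This is clear if $\varphi_0$ vanishes, and otherwise it follows from
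$$\varphi(x(t))=\varphi_0(r_1)+\varphi_0'(r_1)t^\kappa+o(t^\kappa).$$
By (D1), the arc is increasing. Since $g'=1$ and $r_1$ is small, Proposition 3(i) gives

$$\tfrac12\le\|p\|\,\|x'\|+A\xi/t.$$

But $\|p\|\le s=O(t)$, $\xi\le s\|p\|/L=O(t^2)$ and $t\|x'\|\to0$. This contradiction proves the claim.

Now enlarge $N$ so that $b+|b'|/N<1$. If $g<r^N$, then $s\ge cg^br^{b'}\ge cg^{b+|b'|/N}$. If $g\ge r^N$, then $s\ge g/(2r)\ge g^{1-1/N}/2$. □

**Proposition 5.** *The orbit converges to $0$ and eventually lies in $\Omega$, where it satisfies $r\le Mg^\theta$.*

*Proof.* In Case S, let $x^k\in\Omega$. By (6) and (7), with $p,\xi,s$ evaluated at $x^k$,

$$g(x^k)-g(x^{k+1})\ge\tfrac12(\|p\|^2+\xi)\ge\tfrac12s\|p\|. \tag{12}$$

Proposition 4 and concavity of $t^\theta$ give
$$g(x^k)^\theta-g(x^{k+1})^\theta\ge c\|x^{k+1}-x^k\|.$$
In Case T we have $-\dot g\ge\|p\|^2=s\|\dot x\|$, so $-\frac d{dt}g^\theta\ge c\|\dot x\|$ almost everywhere while the orbit is in $\Omega$.

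In both cases, starting from a point $x\in\Omega$, the orbit travels at most $g(x)^\theta/c$ up to and including a possible exit from $\Omega$. It has points in $\Omega$ arbitrarily close to $0$, and it can exit only by reaching norm at least $r_0$. (In Case S, both facts use the last statement of Proposition 1.) Hence it eventually stays in $\Omega$ and has finite length. Its limit is the cluster point $0$, and $r$ is bounded by the remaining length. □

## 3 Convergence of the secants

For a function $\varphi$ on the orbit, let $\mathcal D\varphi$ be its decrease: $\varphi(x^k)-\varphi(x^{k+1})$ in Case S, and $-\frac d{dt}\varphi(x(t))$ in Case T. Likewise, let $\Theta$ be $\|e(x^{k+1})-e(x^k)\|$ or $\|\dot e\|$. Other quantities are evaluated at $x^k$ or $x(t)$. In Case T, inequalities involving derivatives are meant almost everywhere. We write $t_+=\max\{t,0\}$.

The next proposition contains the basic inequality along the orbit. In Case S, the estimate (12) loses a constant factor, which we cannot afford here.

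**Proposition 6.** *In Case T, let $d>0$. In Case S, let $d=2$, or else let $d>2$ and assume that $\delta\to0$ along the orbit. Then, eventually,*

$$\mathcal D\log\frac g{r^d}\ \ge\ \delta\Big[c\big((E-d)_++\omega+\zeta\big)-M\big((d-E)_++r\big)\Big], \tag{13}$$

*with $c,M$ depending on $d$. Moreover, in both cases and for $\varepsilon\in(0,1]$, eventually*

$$\mathcal Dr^\varepsilon\ge\varepsilon r^\varepsilon\delta(1-M\omega),\qquad\Theta\le M\delta\sqrt\omega. \tag{14}$$

*Proof.* In Case T we have $\mathcal D\log g\ge\delta E$, $\mathcal D\log r=\delta(1-\omega)$, $\Theta=\|p^\perp\|/r$ and $\zeta=0$. All the statements follow.

In Case S, write $x=x^k$ and
$$x^+=x-p=(1-\tau)x-p^\perp,\qquad\tau=\delta(1-\omega).$$
Note that $|\tau|\le\delta\le L$. The ratio $\rho=\|x^+\|/r$ satisfies

$$\rho^2=(1-\delta)^2+2\delta\omega,\qquad1-\delta\le\rho\le1-\delta+\frac{\delta\omega}{1-\delta}. \tag{15}$$

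Together with $\rho^\varepsilon\le1+\varepsilon(\rho-1)$, this gives the first part of (14). The angle between $x$ and $x^+$ is acute and has tangent $\|p^\perp\|/((1-\tau)r)$. By (10), this gives the second part.

Choose $F=F_j$ with $F(x)=g(x)$, and let $H=\nabla^2F(0)$. Since $x,x^+\in C_0$, both $x$ and $p$ are orthogonal to $\nabla F(0)$. Taylor's formula gives

$$F(x^+)=g-\langle\nabla F(x),p\rangle+\tfrac12p^tHp+O(r\|p\|^2),$$

$$x^tHp=\langle\nabla F(x),p\rangle+O(r^2\|p\|),\qquad x^tHx=2g+O(r^3).$$

Since $p^\perp=p-\tau x$,
$$p^tHp=2\tau\,x^tHp-\tau^2x^tHx+(p^\perp)^tHp^\perp.$$
Substituting, and using $|\tau|r\le\|p\|$, we obtain

$$g(x^+)\le(1-\tau^2)g-(1-\tau)\langle\nabla F(x),p\rangle+\tfrac L2\|p^\perp\|^2+Mr\|p\|^2. \tag{16}$$

Put $\chi=1-\tau-L\omega(2-\omega)/2$. Since $(1-\omega)_++\omega(2-\omega)/2\le1$, we have

$$1-L\le\chi\le1-\tau\le2,\qquad\chi\ge1-\delta+(\delta-L)\omega. \tag{17}$$

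By (9), $(\|p\|^2+\xi)/g=\delta E+(1-L)\delta\zeta$. Hence (6), (10) and (16) give

$$\frac{g(x^+)}g\le1-\tau^2-\chi\delta E-(1-L)^2\delta\zeta+Mr\delta E. \tag{18}$$

We claim that

$$1-\tau^2-d\chi\delta\le\rho^d-2(1-L)\delta\omega. \tag{19}$$

For $d=2$ this follows from (15) and (17), which yield
$$\rho^2-1+\tau^2+2\chi\delta\ge2(1-L)\delta\omega+\delta^2\omega^2.$$

For $d>2$ we may assume $\delta\le\min\{L,1-L\}$. Then $\delta^2/(1-\delta)\le1-L$, which is equivalent to $1/(1-\delta)-2\le\delta-L$. By (15) and (17),

$$\rho-\rho^2\le\delta(1-\delta)+\delta\omega\Big(\frac1{1-\delta}-2\Big)\le\chi\delta.$$

Using $\log\rho\ge1-1/\rho$, we get
$$\rho^d\ge\rho^2\big(1+(d-2)\log\rho\big)\ge\rho^2-(d-2)\chi\delta.$$
So (19) follows from the case $d=2$.

Combining (18), (19) and $\log t\le t-1$, we arrive at

$$\mathcal D\log\frac g{r^d}\ge\rho^{-d}\delta\Big[\chi(E-d)+2(1-L)\omega+(1-L)^2\zeta-MrE\Big].$$

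Both $\rho$ and $\chi$ lie in $[1-L,2]$, and $E\le d+(E-d)_+$. Since $r\to0$, (13) follows. □

Next we show that $g$ behaves along the orbit like an exact power of $r$. Let

$$q=\liminf E\quad\text{along the orbit}.$$

We know that $q\ge1$, and that $q\ge2$ in Case S.

**Proposition 7.** *The number $q$ is finite and rational, and $g/r^q$ converges along the orbit to some $a\in(0,\infty)$. Put*
$$Z=\big((E-q)_++\omega+\zeta\big)^{1/2}.$$
*For every small enough $\varepsilon>0$, the orbit eventually satisfies $E\ge q-r^\varepsilon$ and*

$$\mathcal D\Big(\log\frac g{r^q}+r^\varepsilon\Big)\ge c\,\delta\,(Z^2+r^\varepsilon). \tag{20}$$

*Proof.* *Step 1: $g=O(r^d)$ along the orbit for every $d\in(0,q)$.*

In Case T, (13) shows that $g/r^d$ is eventually nonincreasing.

In Case S the claim is clear for $d\le2$, so assume $q>2$. Then (13) with $d=2$ gives $\mathcal D\log(g/r^2)\ge c\delta$ eventually. Since $r\to0$ and $\rho\ge1-\delta\ge1-L$, the sum of the $\delta$'s diverges. Hence $g/r^2\to0$. By (12), $\delta^2\le2g/r^2\to0$. Thus (13) is available for all $d\ge2$, and we conclude as in Case T.

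By Proposition 5, it follows that $q\le1/\theta$. We have also seen that (13) holds with $d=q$, in both cases.

*Step 2: $q$ is rational, and $\limsup g/r^q>0$ along the orbit.*

Consider the definable family

$$\varphi_d(r)=\min\big\{1,\ \inf\{g(x):x\in\Omega,\ \|x\|=r,\ E(x)\le d\}\big\},$$

and take a rational $d>q$. The orbit has points arbitrarily close to $0$ with $E\le d$. By definability, the set in braces is therefore nonempty for all small $r$.

By (D2) there is a radial arc with $E\le d$ and $g\le\varphi_d(r)+r^{d+1}$. By Proposition 3(iii), $g$ has order at most $d$ on this arc. Hence $\varphi_d$ does not vanish near $0$, and its order $b(d)$ is at most $d$.

On the other hand, $\varphi_d(r)\le g$ at the points of the orbit just mentioned, so Step 1 gives $b(d)\ge q$. Thus
$$q\le b(d)\le d\qquad\text{for all rational }d>q.$$
By (D3), $b(d)$ takes finitely many values, so $b(d)=q$ for $d$ close to $q$. This proves both assertions.

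*Step 3: for some $\varepsilon_0\in(0,1)$, the orbit eventually satisfies $E\ge q-r^{\varepsilon_0}$.*

Let
$$W(r,w)=\sup\{(q-E(x))_+:x\in\Omega,\ \|x\|=r,\ g(x)\le r^q/w\},$$
with $\sup\emptyset=0$. For fixed $w$ we have $W(r,w)\to0$ as $r\to0$, by (D2) and Proposition 3(iii). By Proposition 2, on a region $\{w<\eta,\ r<w^N\}$ either $W=0$, or $W\asymp r^bw^{b'}$ with $b>0$.

So for some small $\varepsilon_0>0$ we have $W(r,r^{\varepsilon_0})\le r^{\varepsilon_0}$ for small $r$. By Step 1, the orbit eventually satisfies $g\le r^{q-\varepsilon_0}$, and the assertion follows.

*Step 4: conclusion.*

Take $\varepsilon\in(0,\varepsilon_0)$. Add (13), with $d=q$, to the first inequality in (14). The negative terms are at most $M\delta(r^{\varepsilon_0}+r+r^\varepsilon\omega)$ in size, and the positive ones eventually absorb them. This proves (20).

Hence $\log(g/r^q)+r^\varepsilon$ is eventually decreasing. By Step 2, its limit is finite. □

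Inequality (20) bounds the sum, or integral, of $\delta\omega$, while (14) asks for that of $\delta\sqrt\omega$. The next proposition closes this gap.

**Proposition 8.** *There exist $N\in\mathbb N$, $\eta>0$ and $\nu\in[\frac12,1)$ such that $Z(x)\ge c\,w^\nu$ whenever*
$$x\in\Omega,\qquad g(x)=ar^q(1+w),\qquad r^{1/N}<w<\eta.$$

*Proof.* Let
$$W(r,w)=\min\big\{1,\ \inf\{Z(x):x\in\Omega,\ \|x\|=r,\ g(x)=ar^q(1+w)\}\big\}.$$
We claim that, for each rational $\kappa\in(0,1)$, the function $W(r,r^\kappa)$ is nonzero for small $r$ and has order strictly less than $\kappa$.

This is clear if it equals $1$ for small $r$. Otherwise, (D2) provides a radial arc with

$$g=ar^q(1+r^\kappa),\qquad Z\le W(r,r^\kappa)+r\le2.$$

On this arc $(1-Mr)rg'/g\ge q+\kappa r^\kappa/2$ for small $r$. Moreover $r\|p\|/g\le E\le q+Z^2$, $\sqrt\omega\le Z$ and $\xi/g\le\zeta\le Z^2$. Proposition 3(ii) therefore gives a constant $A'$ such that

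$$r^\kappa\le A'\big(Z^2+r^{\kappa_0}Z\big).$$

So $Z$ has order at most $\max\{\kappa/2,\kappa-\kappa_0\}<\kappa$ along the arc. Since $W(r,r^\kappa)\ge Z-r$, the claim follows.

Now apply Proposition 2. For $\kappa<1/N$ and small $r$, the point $(r,r^\kappa)$ lies in the region $\{w<\eta,\ r<w^N\}$. Hence $W\asymp r^bw^{b'}$ on that region, with

$$b+b'\kappa<\kappa\quad\text{for all small rational }\kappa>0.$$

Since $W\le1$, we have $b\ge0$. Therefore $b=0$ and $b'<1$. Take $\nu=\max\{b',1/2\}$. □

We can now state our main results, in the original normalization.

**Theorem 1.** *Let $f$ be real analytic, $K$ polyhedral, and $C$ closed, convex and subanalytic. Let $x(\cdot)$ be a nonconstant trajectory of (4) with a cluster point $\bar x$, and let $T\le\infty$ be its arrival time at $\bar x$. Then $x(t)\to\bar x$, the point $\bar x$ is stationary, and the curve*

$$t\mapsto\frac{x(t)-\bar x}{\|x(t)-\bar x\|},\qquad0\le t<T,$$

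*has finite length. In particular it has a limit as $t\to T$. Moreover, there exist a rational $q\ge1$ and $a>0$ such that*
$$\min_i\big(f_i(x(t))-f_i(\bar x)\big)\sim a\|x(t)-\bar x\|^q\qquad(t\to T).$$

**Theorem 2.** *Let $f$ be real analytic and $K$ polyhedral. Let $\{x^k\}$ be an infinite sequence generated by (2)–(3), with a cluster point $\bar x$ at which (H1)–(H2) hold. Then $x^k\to\bar x$ and*

$$\sum_{k=0}^\infty\left\|\frac{x^{k+1}-\bar x}{\|x^{k+1}-\bar x\|}-\frac{x^k-\bar x}{\|x^k-\bar x\|}\right\|<\infty.$$

*In particular the secants converge to a unit vector $\bar e$. Moreover, there exist a rational $q\ge2$ and $a>0$ such that*
$$\min_{\lambda\in\Lambda(\bar x)}\sum_i\lambda_i\big(f_i(x^k)-f_i(\bar x)\big)\sim a\|x^k-\bar x\|^q.$$

*Proof of Theorems 1 and 2.* Convergence is Proposition 5. The asymptotic relations come from Proposition 7; in Case S, undoing the normalization divides $a$ by $\beta$. In Case T, $\int_0^\infty\|p\|^2<\infty$, so $p(x(t_k))\to0$ for some $t_k\to\infty$. Since $N_C$ has closed graph, $\bar x$ is stationary.

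It remains to bound the length of the secants. Take $\varepsilon<1/N$ small enough for (20), with $N$ as in Proposition 8. Along the orbit put

$$w=\frac g{ar^q}-1,\qquad V=\log(1+w)+r^\varepsilon.$$

By Proposition 7, $w\to0$, and $V$ eventually decreases strictly to $0$. So eventually $w<\eta$ and $0<V<1$.

If $w>r^\varepsilon$, then $V\le2w$, and Proposition 8 gives $Z\ge cV^\nu$. If $w\le r^\varepsilon$, then $V\le2r^\varepsilon$, so $r^{\varepsilon/2}\ge cV^\nu$. In both situations
$$(Z^2+r^\varepsilon)^{1/2}\ge cV^\nu.$$
Since $Z\ge\sqrt\omega$, (20) and (14) yield
$$\mathcal DV\ge c\,\delta\sqrt\omega\,V^\nu\ge c\,\Theta\,V^\nu.$$
By concavity in Case S, and by the chain rule in Case T,
$$\mathcal D\big(V^{1-\nu}\big)\ge c\,\Theta.$$
Summing or integrating this inequality completes the proof. □

## 4 Rates of convergence and counterexamples

### 4.1 The exact rate of the method

A Łojasiewicz inequality bounds the error from above. The analysis of Section 3 identifies its actual rate.

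**Theorem 3.** *Under the hypotheses of Theorem 2, and with its $q$, $a$ and $\bar e$:*

*i) If $q=2$, then*
$$\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to1-2\beta a\in(0,1).$$

*ii) If $q>2$, then*
$$x^k-\bar x=\big(q(q-2)\beta a\,k\big)^{-1/(q-2)}\big(\bar e+o(1)\big).$$

*Proof.* We use the normalization $\beta=1$, and subscripts indicate evaluation at $x^k$, for large $k$. By Proposition 7,

$$\sum_k\delta_k\big(|E_k-q|+\omega_k+\zeta_k\big)<\infty. \tag{21}$$

In particular $\xi_k/g_k=\delta_k\zeta_k\to0$.

Let $E^0=r\|p\|/g=E-L\zeta$. We claim that $E^0_k\ge1$ for large $k$. Otherwise, apply (D2) to the graph of $\xi/g$ over $\{x\in\Omega:E^0<1\}$. After reparametrization, we get a radial arc with $E^0<1$ and $\xi/g\to0$. This contradicts Proposition 3(ii), because $g$ has order at least $2$ on the arc.

Since $\delta=E^0g/r^2$, it follows that
$$\Big|\delta_k-q\frac{g_k}{r_k^2}\Big|=\frac{\delta_k|E_k^0-q|}{E_k^0}\le\delta_k\big(|E_k-q|+\zeta_k\big).$$
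By (15) and (21),

$$\frac{r_{k+1}}{r_k}=1-q\frac{g_k}{r_k^2}+\epsilon_k,\qquad\sum_k|\epsilon_k|<\infty. \tag{22}$$

If $q=2$, then $g_k/r_k^2\to a\le L/2$, which proves (i).

If $q>2$, put $u_k=r_k^{2-q}$. Since $g_k/r_k^2\to0$ and $u_kg_k/r_k^2\to a$, (22) gives
$$u_{k+1}=(1+\epsilon_k')u_k+q(q-2)a+o(1),\qquad\sum_k|\epsilon_k'|<\infty.$$
The products $P_k=\prod_{k_0\le j<k}(1+\epsilon_j')$ converge to a positive number if $k_0$ is large. Dividing by $P_{k+1}$ and summing, we get $u_k\sim q(q-2)ak$. Together with Theorem 2, this proves (ii). □

### 4.2 Longer steps

The constant $1$ in (H1) cannot be increased. Take $f(x)=x^2/2$ on $\mathbb R$, with $1<\beta<2$ and $\sigma\le1-\beta/2$. The unit step is accepted, and $x^k=(1-\beta)^kx^0$. For $x^0\neq0$, the iterates converge and the secants alternate in sign.

### 4.3 Inexact directions

In [9], a direction is also admitted if its value in the subproblem (2) is at least a fixed fraction of the optimal one. Such directions can spiral, even when they are gradient steps for scalarizations of strongly convex quadratics.

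Let $C=\mathbb R^2$, $K=\mathbb R^4_+$, $\beta=1/2$, $\sigma\le1/2$ and $f_i(x)=\frac12x^t(\mathrm{Id}+\epsilon B_i)x$, where the $B_i$'s are

$$\pm\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\pm\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $J$ be the rotation by $\pi/2$. The vectors $B_ix$ are the vertices of a square inscribed in the circle of radius $\|x\|$, so their convex hull contains $Jx/2$. Hence
$$v=-\beta\big(x+\tfrac\epsilon2Jx\big)$$
is a gradient step for a convex combination of the $f_i$'s.

The value of $v$ in (2) and the optimal value both equal $-\frac12\beta^2\|x\|^2(1+O(\epsilon))$. So, for small $\epsilon>0$, $v$ attains any prescribed fraction less than $1$ of the optimal value, and (3) accepts the unit step. The iterates converge to $0$, but every step turns the secant by the same nonzero angle.

### 4.4 A nonpolyhedral cone

Let $C=\mathbb R^2$, and let $K$ be the product of four copies of the cone of positive semidefinite $2\times2$ matrices. Let $R=\|x\|^2$, and let $\phi$ be the polar angle of $x$. For $j=0,1,2,3$ put $\psi_j=2\phi-j\pi/2$ and $u_j=9+\sin\psi_j$. Define $f=(P_0,\dots,P_3)$ by

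$$P_j(x)=\begin{pmatrix}R&R^2u_j/2\\ R^2u_j/2&R^3(u_j^2+1+2\cos\psi_j)/3\end{pmatrix}.$$

This map is polynomial, because $R\sin\psi_j$ and $R\cos\psi_j$ are quadratic forms.

At $x\ne0$, take a direction along which $d\log R=-A$ and $d\phi=-B$. The upper left entry of $-dP_j$ is $RA$, and

$$R^{-4}\det(-dP_j)=(1+2\cos\psi_j)A^2-\tfrac23(2\sin\psi_j+u_j\cos\psi_j)AB-B^2\cos^2\psi_j. \tag{23}$$

For $(A,B)=(3,1)$, the right-hand side equals
$$9-4\sin\psi_j-\sin2\psi_j-\cos^2\psi_j\ge3.$$
So this is a descent direction, and $0$ is the only stationary point.

On the other hand, for each $\phi$ some $j$ has $\cos\psi_j\le-1/\sqrt2$. For this $j$, the coefficient of $A^2$ in (23) is at most $1-\sqrt2$, and that of $AB$ lies in $(0,8]$. Hence every descent direction satisfies $A>0$ and $B\ge A/20$.

Now let $\dot x=v(x)$ with $x(0)\ne0$, where $v$ is the steepest descent direction of [10]. This direction is continuous and vanishes only at stationary points. Then $R$ decreases and $\int\|v\|^2<\infty$, so $x(t)\to0$. Since $\phi-\frac1{20}\log R$ is nonincreasing, $\phi\to-\infty$. The secants go around the circle infinitely many times.

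## 5 Final remarks

The face condition in (H2) enters only through Proposition 1. It places the iterates on a face where all the functions $F_j$ have zero linear part, and this is what makes the sharp estimate (16) possible. Theorem 1 needs no such condition. We do not know whether Theorem 2 holds without it, or for curved feasible sets.

Our results concern secants and rates. They do not assert convergence of the unit tangents, or of the weights that the methods assign to the objectives. In view of [17] and [18], it is natural to ask whether trajectories of (4) are non-oscillating. In particular, we leave open whether the set of active objectives can change infinitely often along a convergent trajectory.

## References

[1] Absil, P.-A., Mahony, R., Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization* **16** (2005) 531–547.

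[2] Attouch, H., Garrigos, G., Goudou, X. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *Journal of Mathematical Analysis and Applications* **422** (2015) 741–771.

[3] Bégout, P., Bolte, J., Mariotti, T., Silva, F. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213 (2026).

[4] Bolte, J., Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming* **195** (2022) 553–603.

[5] Daniilidis, A., Haddou, M., Ley, O. A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. arXiv:2102.05342 (2021).

[6] Do, T., Jentzen, A., Kuckuck, B. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211 (2026).

[7] Fliege, J., Svaiter, B.F. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research* **51** (2000) 479–494.

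[8] Fukuda, E.H., Graña Drummond, L.M. On the convergence of the projected gradient method for vector optimization. *Optimization* **60** (2011) 1009–1021.

[9] Graña Drummond, L.M., Iusem, A.N. A projected gradient method for vector optimization problems. *Computational Optimization and Applications* **28** (2004) 5–29.

[10] Graña Drummond, L.M., Svaiter, B.F. A steepest descent method for vector optimization. *Journal of Computational and Applied Mathematics* **175** (2005) 395–414.

[11] Kurdyka, K. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier* **48** (1998) 769–783.

[12] Kurdyka, K., Mostowski, T., Parusiński, A. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics* **152** (2000) 763–792.

[13] Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna (1984) 115–117.

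[14] Miller, C. Expansions of the real field with power functions. *Annals of Pure and Applied Logic* **68** (1994) 79–94.

[15] Svaiter, B.F. Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402 (2018).

[16] Wang, X., Wang, J., Li, C. Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints. arXiv:2103.11074 (2021).

[17] *Non-oscillation of real analytic gradient trajectories.* Preprint, arXiv:2612.21513 (2026).

[18] *Non-oscillation of gradient trajectories for definable potentials.* Preprint, arXiv:2612.33902 (2026).

[19] van den Dries, L., Miller, C. Geometric categories and o-minimal structures. *Duke Mathematical Journal* **84** (1996) 497–540.
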